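# How Much Can Extra Information Hurt Equilibrium Dispatching in the Parallel Server Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tidal Water Filling policy of Goren, Vargaftik and Moses avoids herding by having each dispatcher optimize the current round while correctly anticipating the others. We determine how much dispatchers that follow this equilibrium principle can lose by learning more. We consider identical servers with light-tailed service, bounded i.i.d. arrival batches, and load $1-\varepsilon$. Every dispatcher knows the histogram of queue lengths and privately probes $d$ random servers.

Whatever else the dispatchers know, the mean queue length in every equilibrium exceeds the centralized optimum by $O(\varepsilon^{-1/2})$ if $d=1$, and by $O(\varepsilon^{-1/3})$ if $d\ge2$. Both bounds are tight in large systems of memoryless dispatchers that receive at most one job per round. In such systems, for every fixed $d\ge 2$, adding suitably chosen truthful information raises the mean queue length of the unique symmetric equilibrium from $O(\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-1/3})$. In contrast, for $d\ge2$ the excess is $O(\log^2(1/\varepsilon))$ whenever dispatchers know the length of each queue they send to.

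## 1 Introduction

When many dispatchers feed one pool of servers, good information can be dangerous. Dispatchers that see the same short queue all send their jobs to it. Goren, Vargaftik and Moses [8] traced this herding to dispatchers that ignore one another. Their policy, Tidal Water Filling (TWF), uses the routing probabilities that are best for the current round when everybody uses them. They asked whether a load balancer can have too much information, and gave evidence that it cannot once dispatchers account for each other. They left open how to use information over the whole range from sparse to complete.

The principle behind TWF makes sense for any kind of information. Each job should go to a server whose expected length, counting the other jobs of the round, is least given what its dispatcher knows. We call such a policy an *equilibrium*. The notion covers cooperative dispatchers that minimize the total waiting of the current jobs, as well as selfish jobs that minimize their own waiting.

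A planner that optimizes long-run delay cannot be hurt by information, since it may ignore it. For equilibria this is not clear, because each round determines the queues that the next round inherits.

We find the worst case over all information that the dispatchers might have. Let the load be $1-\varepsilon$, with identical servers, bounded batches and light-tailed service. Suppose that each dispatcher knows at least the histogram of queue lengths, from which TWF computes its water level, and the lengths of $d$ privately sampled servers. The largest possible excess of the equilibrium mean queue length over the centralized optimum is as follows.

| Probes per dispatcher | Worst-case excess |
|---|---|
| $d=0$ | $\Theta(\varepsilon^{-1})$ |
| $d=1$ | $\Theta(\varepsilon^{-1/2})$ |
| any fixed $d\ge2$ | $\Theta(\varepsilon^{-1/3})$ |

The first row is elementary, and the other two are our main results. The upper bounds are uniform in the numbers of servers and dispatchers, and allow memory, identities, stale reports and correlated advice. The lower bounds use many servers and memoryless dispatchers with at most one job each. In that setting, the histogram and $d\ge2$ probes alone give a mean queue length of $O(\log(1/\varepsilon))$. **Additional information can therefore increase delay exponentially, even when the dispatchers use the best symmetric rule in every round.**

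The exponent $1/3$ has a simple informal explanation. To hold the mean queue at $Z$, a fraction $\varepsilon$ of the servers must be starved for about $Z$ rounds. A dispatcher that sees a starved server avoids it only if it expects about $Z$ other jobs to arrive there. Both requirements are met if the server is flooded with $Z^2$ jobs with probability $1/Z$. A flood causes total waiting $Z^4$, so floods cost $\varepsilon Z^3$ per server per round. This cost can be hidden in otherwise useful advice as long as it is a small constant.

We also identify the source of the damage. With two probes, the excess is polylogarithmic if no job is sent to a queue of unknown length. It is logarithmic, whatever the extra information, if cooperative dispatchers minimize a different one-round objective.

### 1.1 Related Work

Herding under shared information was studied by Mitzenmacher [15] and Dahlin [5]. The policies LSQ [17] and LED [20] reduce it through local estimates, and [20] proves heavy-traffic optimality for a class of such rules. Stochastic coordination was introduced in [8] and extended to heterogeneous servers in [9]. Those two papers prove one-round optimality and stability, and evaluate delay by simulation. For batched allocation, Berenbrink et al. [4] prove logarithmic bounds for two choices, and Los and Sauerwald [14] show that less aggressive rules can do better. All of these works analyze prescribed rules, whereas our rule changes with the information.

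That information can hurt in congestion games is well known [2]. Acemoglu et al. [1] characterize the static networks in which learning of more routes can hurt the learner. In their model this cannot happen on parallel links. Information design has been studied for singleton congestion games [19] and fluid queues [10]. Xu and Hajek [18] let customers choose how many queues to sample. Gaitonde and Tardos [7] study the stability of selfish routers whose backlog carries over between rounds. We know of no earlier tight bound on long-run delay over all enlargements of the dispatchers' information.

Fixing minimal information and allowing arbitrary additions is the viewpoint of Bergemann and Morris [3]. Hiding bad advice among good advice is the basic device of Bayesian persuasion [12]. Our upper bounds use the unused-service method of Kingman [13] and of Eryilmaz and Srikant [6], with a potential in the spirit of Peres, Talwar and Wieder [16]. An exponential potential like theirs cannot tolerate rare large floods, so we construct a different one.

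## 2 Model

There are $N$ servers with FIFO queues and $M$ dispatchers. The queue lengths at the start of round $t$ are $Q=Q(t)$, and $Q(0)=0$. We write $\langle v\rangle=\frac1N\sum_n v_n$ for an average over servers, and apply operations to vectors coordinatewise. A round has four phases.

1. **Environment.** A random *environment* is drawn. It includes $Q$, and may include the entire past and any further randomness.
2. **Arrivals.** Dispatcher $m$ receives $a^{(m)}$ jobs and a *view*, which is everything it knows. The batch sizes are i.i.d. over dispatchers and rounds, and are independent of the environment. For a constant $\Lambda\ge1$ we have $a^{(m)}\le\Lambda$ and $a:=\sum_m a^{(m)}\le\Lambda N$.
3. **Dispatching.** Each dispatcher assigns its jobs using its view and private coins. Given the environment, the triples (batch, view, assignment) of different dispatchers are independent. Server $n$ receives $g_n$ jobs, and $Y=Q+g$.
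4. **Departures.** The capacities $s_n$ are i.i.d. nonnegative integers, independent of all of the above, with mean $\mu>0$ and a finite exponential moment. The next state is $Q'=(Y-s)^+$. The unused service is $u=(s-Y)^+$.

An *information structure* specifies the laws of environments and views. It **has $d$ probes** if every view contains:

- the dispatcher's own batch size;
- the *histogram* of $Q$, that is, its multiset of entries;
- the names and current lengths of $d$ uniformly random servers, drawn independently of each other, the environment and the batch.

Views may contain anything else. In particular, arbitrarily correlated signals can be placed in the environment and shown to chosen dispatchers.

**Performance.** Let $\lambda=\mathbb Ea/N=(1-\varepsilon)\mu$, where $0<\varepsilon\le\frac12$. Put $z=\langle Q\rangle$ and
$$\bar z=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ez(t).$$
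By Little's law, $\bar z/\lambda$ measures the mean waiting time. Positive constants $c,C$ depend only on $\Lambda$ and the service law, and may change from line to line.

Let $\xi=a/N-\langle s\rangle$. Since $z'=z+\xi+\langle u\rangle$,
$$\sum_{t<T}\mathbb E\langle u\rangle=\varepsilon\mu T+\mathbb Ez(T).\tag{1}$$
Our benchmark is $H=\mathbb E\xi^2/(2\varepsilon\mu)$. It satisfies $H\le C(1+1/(N\varepsilon))$.

**Lemma 1.** *Every policy, including a centralized one, has $\bar z\ge H-C\log(1/\varepsilon)$.*

The proof is in Appendix A.

## 3 Stochastic Coordination as an Equilibrium

Let $n_j$ be the destination of job $j$, and let $g^{-j}_n$ count the other jobs sent to $n$ in the same round.

**Definition 1.** Fix $\kappa\in[\frac12,1]$. A policy is an *equilibrium* if, in every round, for every job $j$ and server $n$,
$$\mathbb E\big[Q_{n_j}+\kappa g^{-j}_{n_j}\,\big|\,\text{view},n_j\big]\le\mathbb E\big[Q_n+\kappa g^{-j}_n\,\big|\,\text{view},n_j\big].$$
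The view is that of $j$'s dispatcher, and expectations are under the true law of the process. We call $Q_n+\kappa g_n^{-j}$ the *cost* of server $n$.

Moving one job changes
$$\Phi_\kappa=\sum_n\Big(g_nQ_n+\kappa\binom{g_n}{2}\Big)$$
by exactly the change in its cost. Rules that minimize $\mathbb E\Phi_\kappa$ in each round therefore form an equilibrium. Two values of $\kappa$ are of particular interest.

**Cooperative dispatchers ($\kappa=1$).** Here $\Phi_1$ is the total number of jobs ahead of the new jobs, and minimizing it is the same as minimizing $\mathbb E\|Y\|_2^2$. The objective in [8] is $\|Y-Q^*\|_2^2$, where $Q^*$ is the water-filled vector. It equals $\|Y\|_2^2-\|Q^*\|_2^2$ when no job is sent to a server above the water level.

When $Q$ and $a>1$ are known, splittable TWF is an equilibrium. Indeed, with water level $\mathrm{WL}$ and $b$ servers below it, TWF uses $p_n=(\mathrm{WL}-1/b-Q_n)^+/(a-1)$. The expected cost of $n$ is then $\max\{Q_n,\mathrm{WL}-1/b\}$, which is least wherever $p_n>0$.

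**Selfish jobs ($\kappa=\frac12$).** If simultaneous arrivals are ordered at random, the cost is the expected number of jobs ahead of $j$.

We use Definition 1 in the following form. For each job $j$, choose a server $i_j$ and a bounded weight $\gamma_j\ge0$ from the view, $n_j$ and fresh coins. Let $g^{(-m)}$ count the jobs of dispatchers other than $j$'s. Then
$$\mathbb E\sum_j\gamma_j\,(Q_{n_j}+\kappa g_{n_j})\le\mathbb E\sum_j\gamma_j\,\big(Q_{i_j}+\Lambda+g^{(-m)}_{i_j}\big).\tag{2}$$
If $i_j$ is uniform and independent of everything else, this gives
$$\mathbb E\sum_j\gamma_j\,(Q_{n_j}+\kappa g_{n_j})\le\mathbb E\sum_j\gamma_j\,(z+2\Lambda).\tag{3}$$

## 4 Bounding the Harm of Information

Let $\alpha_0=1$, $\alpha_1=\frac12$, and $\alpha_d=\frac13$ for $d\ge2$.

**Theorem 1.** *For all $N$ and $M$, every equilibrium of every information structure with $d$ probes satisfies*
$$\bar z\le H+C\varepsilon^{-\alpha_d}.$$

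For fixed $N$ and nonconstant service, $H$ has order $1/\varepsilon$. By Lemma 1, the histogram and a single probe then make every equilibrium delay optimal in heavy traffic.

**Theorem 2.** *Consider any information structure with two probes.*

*(a) An equilibrium in which $\mathbb E[g_n\mid Q]\le X$ for all servers and rounds has $\bar z\le H+C(1+X)\log(1/\varepsilon)$.*

*(b) An equilibrium in which each dispatcher knows the current length of every queue it sends to has $\bar z\le H+C\log^2(1/\varepsilon)$.*

*(c) Let $V$ be the potential defined below, with $p=3+\log(1/\varepsilon)$ and $K$ a sufficiently large constant multiple of $p$. A policy that minimizes $\mathbb EV(Y-s)$ in each round has $\bar z\le H+C\log(1/\varepsilon)$.*

The first ingredient, proved in Appendix A, says that large floods are rare.

**Lemma 2.** *With at least one probe, every equilibrium satisfies, for all $T$,*
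$$\sum_{t<T}\mathbb E\big\langle g^2+(1+g)|Q-z|\big\rangle\le CT.$$

### 4.1 A Potential for Starvation

For $q\in\mathbb R^N$ let $I(b)=\langle(q-b)^+\rangle$. Its derivative is $-F(b)$, where $F(b)$ is the fraction of servers with $q_n>b$. The *depth* of server $n$ is $k_n=I(q_n)$.

Fix $p\ge2$ and $K$ with $\theta:=p/K\le\theta_0$, where $\theta_0\le1$ is a small constant. Define
$$\varphi(k)=(1+k/K)^p,\qquad V(q)=\int_{\mathbb R}\Big[\varphi(I(b))-\varphi\big((\langle q\rangle-b)^+\big)\Big]\,db .$$
The integrand is nonnegative and vanishes outside $[\min q,\max q]$. Adding a constant to all coordinates does not change $V$. The functions $\varphi,\varphi',\varphi''$ are positive and nondecreasing, and
$$\varphi'\le\theta\varphi,\qquad\varphi''\le\varphi',\qquad\varphi^{(i)}(k+w)\le e^{\theta w}\varphi^{(i)}(k)\quad(w\ge0,\ i\le2).\tag{4}$$

Let $b_0$ be the median, the least $b$ with $F(b)\le\frac12$. Then $F>\frac12$ to the left of $b_0$. At least half of the servers have $q_n\le b_0$, so
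$$\varphi'(I(b_0))\le2\langle\varphi'(k)\rangle.\tag{5}$$

Write $D_t=\mathbb E[V(Y-s)-V(Q)]$ for the drift in round $t$ before negative lengths are reset to zero.

**Lemma 3.** *If a policy has $\sum_{t<T}D_t\le CT$ for all $T$, then $\bar z\le H+CK\varepsilon^{-1/p}$ and $\mathbb Ez(T)=o(T)$.*

*Proof.* The vectors $Y-s$ and $Q'$ have means $z+\xi$ and $z'$. Their functions $I$ agree on $b\ge0$, and the integrand of $V(Q')$ vanishes on $b<0$. Hence
$$V(Y-s)-V(Q')\ge\int_{z+\xi}^{z'}\big(\varphi(y^+)-1\big)\,dy .$$
The interval has length $\langle u\rangle$. Since $V\ge0=V(0)$, summing gives
$$\sum_{t<T}\mathbb E\int_{z+\xi}^{z'}\varphi(y^+)\,dy\le CT+\sum_{t<T}\mathbb E\langle u\rangle .$$
Put $\ell=K\varepsilon^{-1/p}$. For $y\ge\ell$ we have $\varepsilon\varphi(y)\ge(y/\ell)^p\ge y/\ell$. Thus $y\le\ell+\ell\varepsilon\varphi(y^+)$ for all $y$. Also,
$$\mathbb Ez'^2=\mathbb Ez^2-2\varepsilon\mu\,\mathbb Ez+\mathbb E\xi^2+2\,\mathbb E\int_{z+\xi}^{z'}y\,dy .$$
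Summing this identity and using (1) yields
$$2\varepsilon\mu\sum_{t<T}\mathbb Ez\le T(\mathbb E\xi^2+C\ell\varepsilon)+4\ell\,\mathbb Ez(T)-\mathbb Ez(T)^2 .$$
The last two terms total at most $4\ell^2$, which proves the first claim. The left side is nonnegative, so $\mathbb Ez(T)=O(\sqrt T)$. ∎

The next lemma bounds the change in $V$ by a concave charge for each job. It is proved in Appendix B. Its constants do not depend on $p$ or $K$.

**Lemma 4.** *For each $q$ there is a concave, increasing, continuously differentiable function $h$, determined by the histogram of $q$, with the following properties.*

*(i) The function $h'-\varphi'\circ I$ is nonnegative and nonincreasing, and $h'\le C\varphi'\circ I$.*

*(ii) We have $\langle h(q)\rangle\le C\langle\varphi'(k)\rangle$. For independent uniform servers $i,i'$,*
$$\mathbb Eh(\min\{q_i,q_{i'}\})\le1-\langle\varphi(k)\rangle+C\langle\varphi'(k)\rangle .$$

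*(iii) For every fixed $g\ge0$ with $\langle g\rangle\le\Lambda$,*
$$\mathbb EV(q+g-s)-V(q)\le\Big\langle\int_q^{q+g}h\Big\rangle+C\langle(1+g)\varphi'(k)\rangle .$$

### 4.2 The Drift in Equilibrium

Apply Lemma 4 with $q=Q$. For a job $j$, let $i$ be its dispatcher's probe if $d=1$, and the shorter of its first two probes if $d\ge2$. By concavity,
$$h(Q_{n_j}+\kappa g_{n_j})\le h(Q_i)+h'(Q_i)\,(Q_{n_j}+\kappa g_{n_j}-Q_i).$$
The dispatcher knows $h'(Q_i)$, so we may use it as the weight in (2). Given the environment, $i$ is independent of the batch size and of $g^{(-m)}$. It equals any given server with probability at most $2/N$. Therefore
$$\mathbb E\langle g\,h(Q+\kappa g)\rangle\le\lambda\,\mathbb Eh(Q_i)+2\lambda\,\mathbb E\langle(\Lambda+g)h'(Q)\rangle.\tag{6}$$

Define the slack $B_n=g_nh(Q_n+\kappa g_n)-\int_{Q_n}^{Y_n}h$. Since $\kappa\ge\frac12$,
$$B_n\ge\int_0^{g_n/2}y\,\big[h'(Q_n+y)-h'(Y_n-y)\big]\,dy\ge0.\tag{7}$$
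Lemma 4 and (6) now give a constant $C_0$ such that
$$D_t\le\mathbb E\Big[C_0\langle(1+g)\varphi'(k)\rangle-\langle B\rangle+\mathbf 1_{\{d\ge2\}}\,\lambda\big(1-\langle\varphi(k)\rangle\big)\Big].\tag{8}$$

The troublesome term is $\langle g\varphi'(k)\rangle$. It accounts for dispatchers that avoid a deep server because they expect a flood. We next show that only very large floods matter. Let
$$J_n=\frac{\varphi(k_n)}{\varphi'(k_n)}=\frac{K+k_n}{p}.$$

**Lemma 5.** *There are constants $c_*,\theta_1>0$ such that, if $d\ge2$, $p\ge3$ and $\theta\le\theta_1$, then*
$$D_t\le\lambda+C_0\,\mathbb E\big[2R-\langle g\varphi'(k)\rangle\big],\qquad\text{where }R=\big\langle g\varphi'(k)\mathbf 1_{\{g>c_*J^2\}}\big\rangle .$$

*Proof.* Let $\zeta=\min\{1,\mu/(8C_0)\}$ and $c_*=\zeta^3/(1280\,C_0)$. For $b\le Q_n+J_n$ we have $K+I(b)\ge(1-1/p)(K+k_n)$. Consequently,
$$\varphi'(I(b))\ge\frac{\varphi'(k_n)}e,\qquad\varphi''(I(b))\ge\frac{\varphi'(k_n)}{5J_n}.\tag{9}$$
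We divide the servers into three groups.

*Servers with $Q_n+\zeta J_n>b_0$.* By (9) and (5), $\varphi'(k_n)\le2e\langle\varphi'(k)\rangle$. These servers contribute at most $2e\Lambda\langle\varphi'(k)\rangle$ to $\langle g\varphi'(k)\rangle$.

*Other servers with $g_n\le\zeta J_n$.* Here $2C_0g_n\varphi'(k_n)\le2C_0\zeta\varphi(k_n)\le\frac\lambda2\varphi(k_n)$.

*The remaining servers.* On $[Q_n+\zeta J_n/4,\;Q_n+3\zeta J_n/4]$ we have $F>\frac12$. By (9) and Lemma 4(i), $h'$ falls by at least $\zeta\varphi'(k_n)/20$ across this interval. Restricting (7) to $y\le\zeta J_n/4$ gives
$$B_n\ge\zeta^3J_n^2\varphi'(k_n)/640 .$$
Hence $2C_0g_n\varphi'(k_n)\le B_n$ unless $g_n>c_*J_n^2$.

Together, these bounds give
$$2C_0\langle g\varphi'(k)\rangle\le C\langle\varphi'(k)\rangle+\tfrac\lambda2\langle\varphi(k)\rangle+\langle B\rangle+2C_0R .$$
Insert this in (8). For small $\theta_1$, the remaining multiples of $\langle\varphi'(k)\rangle$ are absorbed by $-\frac\lambda2\langle\varphi(k)\rangle$, because $\varphi'\le\theta\varphi$. ∎

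### 4.3 Proofs of the Upper Bounds

*Proof of Theorem 1.* Let $d=0$. By (3),
$$\mathbb E\langle Y^2-Q^2\rangle=2\,\mathbb E\langle g(Q+g/2)\rangle\le2\lambda\,\mathbb Ez+C.$$
Also $\mathbb E\langle Q'^2-Y^2\rangle\le-2\mu\,\mathbb Ez+C$. Summing over rounds gives $\bar z\le C/\varepsilon$.

Let $d=1$. Take $p=2$ and $K=2/\theta_0$. By (8), $D_t\le C\,\mathbb E\langle(1+g)(1+k)\rangle$. Since $k_n\le|Q_n-z|+\langle|Q-z|\rangle$, Lemma 2 gives $\sum_{t<T}D_t\le CT$. Now apply Lemma 3.

Let $d\ge2$. Take $p=3$ and $K$ a large constant. Then $\varphi'(k_n)=27J_n^2/K^3$, so $R\le C\langle g^2\rangle$. Lemmas 5 and 2 give $\sum_{t<T}D_t\le CT$, and Lemma 3 applies again. ∎

*Proof of Theorem 2.* Take $p=3+\log(1/\varepsilon)$, so that $\varepsilon^{-1/p}\le e$. In each case we show $D_t\le\lambda$. Lemma 3 then gives $\bar z\le H+CK$.

(a) By (8),
$$D_t\le\lambda-\big(\lambda-C_0(1+X)\theta\big)\,\mathbb E\langle\varphi(k)\rangle.$$
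It suffices to take $K=C(1+X)p$.

(b) Put $\psi_n=\varphi'(k_n)/(K+k_n)$. By hypothesis, $\gamma_j=\psi_{n_j}$ is an admissible weight in (3). Since $z-Q_n\le k_n$, for $K\ge2\Lambda$ we get
$$\tfrac12\,\mathbb E\langle g^2\psi\rangle\le\mathbb E\langle g\psi\,(k+2\Lambda)\rangle\le\mathbb E\langle g\varphi'(k)\rangle .$$
If $g_n>c_*J_n^2$, then $K+k_n\le p^2g_n/(c_*K)$. Thus $R\le\frac{p^2}{c_*K}\langle g^2\psi\rangle$. With $K=Cp^2$ we obtain $2\,\mathbb ER\le\mathbb E\langle g\varphi'(k)\rangle$, and Lemma 5 gives $D_t\le\lambda$.

(c) In any round the dispatchers could send every job to the shorter of two probes. For that rule, (2) holds trivially with $i_j=n_j$, so (8) holds. It also has $\mathbb E[g_n\mid Q]\le2\mu$. As in (a), its drift is at most $\lambda$, whatever the law of $Q$. The minimizing rule does at least as well. ∎

## 5 Information That Hurts

In this section $a^{(m)}\in\{0,1\}$, so the splittable and unsplittable settings of [8] coincide. Dispatchers keep no observations from earlier rounds. Apart from the batch sizes, their views are i.i.d. given the environment and independent of the arrivals. As in [8], policies are *symmetric*: all dispatchers use the same randomized rule. Constants may now depend on $d$ as well.

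Let $\mathcal I_d$ be the structure that reveals only the histogram and $d$ probes.

**Theorem 3.** *Fix $d\ge0$ and $\kappa\in[\frac12,1]$. In the setting above, let $\varepsilon$ be sufficiently small and $N\ge\varepsilon^{-2}$. There is a structure $\mathcal I_d^+$, in which every dispatcher sees everything that it sees in $\mathcal I_d$, such that the following hold.*

*(a) Each of the two structures has a symmetric equilibrium, and the law of its queue process is unique.*

*(b) Under $\mathcal I_d^+$, this equilibrium has $\bar z\ge c\,\varepsilon^{-\alpha_d}$.*

*(c) Under $\mathcal I_d$ with $d\ge2$, it has $\bar z\le C\log(1/\varepsilon)$.*

Here $H\le C$, so (b) matches Theorem 1.

### 5.1 Symmetric Equilibria

Let $x_n=\mathbb E[g_n\mid\text{environment}]$ be the *intensity* at server $n$, and let $\kappa'=\kappa(1-1/M)\in[\frac14,1]$. Given the environment, $g$ is multinomial, with $M$ trials and cell probabilities $x_n/M$ (and one further cell for dispatchers without a job). The expected cost of $n$ is $Q_n+\kappa'x_n$, and
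$$\mathbb E\Phi_\kappa=\mathbb E\sum_n\big(x_nQ_n+\kappa'x_n^2/2\big).$$

In our structures there are finitely many possible views in each round. The expression above is convex in the rule and strictly convex in $x$. Its derivative with respect to the probability of choosing $n$ on a given view is proportional to the expected cost of $n$ given that view. Thus the symmetric equilibria are exactly its minimizers, and they all have the same $x$. Induction over rounds proves (a).

Our structures are invariant under renaming servers. If $Q(t)$ is exchangeable, averaging a minimizer over all renamings gives an invariant minimizer, and then $Q(t+1)$ is exchangeable. We use this minimizer throughout. Rank the servers by length, breaking ties at random. The assignment of names to ranks is uniform and independent of the histogram. Since everybody knows the histogram, the equilibrium conditions can be checked separately for each histogram.

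An invariant rule treats alike all servers that are not named in the view. When only the probes are named, it follows that
$$x_n\le\lambda N\Big(\frac dN+\frac1{N-d}\Big)\le(d+2)\mu.\tag{10}$$
Theorem 2(a) now proves (c).

For $d=0$ take $\mathcal I_0^+=\mathcal I_0$. Routing is uniform, and $\operatorname{Var}g_n\ge\lambda/2$. The calculation in the proof of Lemma 1, applied to one queue, gives $\bar z\ge c/\varepsilon$.

For $d\ge1$ we need the queues to be uneven enough for advice to be valuable. Since $\mathbb E\langle x^2\rangle\le\mathbb E\langle g^2\rangle$, Lemma 2 provides a constant $K_1\ge25\mu^2$, independent of the structure, with
$$\sum_{t<T}\mathbb P\big(\langle x^2\rangle>K_1\big)\le\frac T{18d}.\tag{11}$$
Let $c_1=\mu^2/(64K_1)$ and $L=2(5\mu+2)/c_1$. Call a histogram *spread* if, for some level $b_1$, at least $c_1N$ queues have length at most $b_1$, and at least $\delta N$ have length at least $b_1+L$.

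**Lemma 6.** *There is a constant $\delta\in(0,\frac14]$ such that, given any environment with $\langle x^2\rangle\le K_1$, the next histogram is spread with probability at least $1-C/N$.*

*Proof.* By Cauchy–Schwarz, the set $S=\{n:x_n\ge\lambda/2\}$ has size at least $\lambda^2N/(4K_1)\ge4c_1N$. Let $b$ be a median of $Q$ on $S$, and put $b_1=b+\Lambda/c_1$. At least $2c_1N$ servers have $Q_n\le b$, and at most $c_1N$ servers receive more than $\Lambda/c_1$ jobs. So at least $c_1N$ have $Q'_n\le b_1$.

At least $2c_1N$ servers of $S$ have $Q_n\ge b$. For each of them, $g_n$ dominates $\mathrm{Bin}(M,\mu/(4M))$, and $M\ge\lambda N$ is large. Hence $g_n-s_n\ge L+\Lambda/c_1$ with probability at least a constant $c_2>0$.

Increasing functions of distinct multinomial counts have nonpositive covariance [11]. The number of these events therefore has variance at most $N$. Chebyshev's inequality proves the claim with $\delta=c_1c_2$. ∎

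Let $Z=c_0\varepsilon^{-\alpha_d}$, where $c_0$ is a small constant chosen below. We take $\varepsilon$ small after fixing $c_0$, so $Z$ is large. A round is *ripe* if its histogram is spread and $z\le Z$.

### 5.2 The Case of Two or More Probes

Set
$$v=\lceil8\varepsilon N\rceil,\qquad f=\Big\lfloor\frac{\mu v}{16Z}\Big\rfloor,\qquad X=\frac{16Zv}f,\qquad\pi=\delta^d,\qquad\beta=\frac{fX}{\pi\lambda N}.$$
Then $f\ge1$ and $X\le CZ^2$, so $\beta X\le C\varepsilon Z^3=Cc_0^3$. Choose $c_0$ such that
$$\beta X\le\delta/2.\tag{12}$$
In particular, $\beta<1$ and $fX<\lambda N$.

**The additional information.** Nothing is added in rounds that are not ripe. In a ripe round, call the $v$ servers of lowest rank *victims*. The environment secretly marks $f$ victims, chosen uniformly, as *flooded*. Define a water level $W$ by
$$\sum_{n\text{ not a victim}}(W-Q_n)^+=\kappa'(\lambda N-fX).$$
Let $P$ be the distribution on non-victims proportional to $(W-Q_n)^+$. All victims lie below $W$.

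Since $z\le Z$, we have $W\le(Z+\lambda)N/(N-v)\le4Z$. Since the histogram is spread,
$$W\le b_1+\frac{\lambda N}{c_1N-v}\le b_1+L-1.$$
So the set $U=\{n:Q_n\ge W+1\}$ has at least $\delta N$ elements.

A dispatcher whose probes all lie in $U$ is *tipped* with probability $\pi(N/|U|)^d$. Each dispatcher is thus tipped with probability $\pi$.

- A dispatcher that is not tipped learns all of $Q$ and the set of victims.
- A tipped dispatcher learns the name of one server below the water level. With probability $\beta$ this is a uniform flooded server. Otherwise it is drawn from $P$.

**The equilibrium.** We claim that in a ripe round tipped dispatchers follow their tips and the others draw from $P$. Under this rule, $x_n=X$ at flooded servers, $x_n=0$ at the other victims, and $\kappa'x_n=(W-Q_n)^+$ elsewhere.

Consider a dispatcher that is not tipped. A non-victim has expected cost $\max\{Q_n,W\}$. A victim has expected cost at least $\kappa'Xf/v\ge4Z\ge W$. Drawing from $P$ costs $W$ and is optimal.

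Now consider a tipped dispatcher, and condition also on the ranks of its probes. The tip is never one of the probes, and names are assigned to ranks uniformly. The names it sees therefore reveal nothing about the rank of the tip or about which ranks are flooded. Its options are as follows.

- The tip has expected cost at most $W+\beta X\le W+\delta/2$, by (12).
- A probe costs at least $W+1$.
- The unnamed servers all have the same expected cost. Every rank has expected cost at least $W$, and ranks in $U$ have at least $W+1$. After removing the probes and the tip, the total expected excess over $W$ is at least $\delta N-d-1$. Each unnamed server therefore has expected cost at least $W+\delta/2$.

Following the tip is optimal, which proves the claim.

**The delay.** Let $A(t)$ be the average length of the $v$ shortest queues. In a round that is not ripe, (10) shows that $A$ grows by at most $(d+2)\mu$ in expectation.

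In a ripe round, bound $A'$ using the $v-f$ unflooded victims together with the $f$ non-victims that are shortest at the end of the round. The former receive no jobs. The latter have average length at most $(Z+\Lambda)N/(N-v)\le4Z$. Given the environment,
$$\mathbb E[A'-A]\le-\Big(1-\frac fv\Big)\mu+\frac{4Zf}v+\frac Nv\,\mathbb E\langle u\rangle\le-\frac\mu2+\frac{\mathbb E\langle u\rangle}{8\varepsilon}.$$

Let $r_T$ be the expected fraction of the first $T$ rounds that are not ripe. By (1) and Lemma 3, the time average of $\mathbb E\langle u\rangle$ tends to $\varepsilon\mu$. Since $A\ge0=A(0)$,
$$0\le-\tfrac12(1-r_T)+(d+2)r_T+\tfrac18+o(1).$$
Thus $\liminf r_T\ge1/(6d)$. By (11) and Lemma 6, the long-run fraction of rounds that are not spread is at most $1/(9d)$. So $z>Z$ in at least a fraction $1/(18d)$ of the rounds, and $\bar z\ge Z/(18d)$. This proves Theorem 3(b) for $d\ge2$. ∎

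### 5.3 The Case of One Probe

Here floods are unnecessary. We arrange that a starved server receives jobs only from the dispatchers that happen to probe it.

**The additional information.** Call the $v=\lfloor\delta N/(4Z)\rfloor$ lowest ranks *victims*, the $\lceil\delta N\rceil$ highest ranks the *top*, and the rest the *middle*. In every round, each dispatcher is told the name of a uniform middle server other than its probe. The middle has at least $N/2+1$ servers, so the argument for (10) gives $x_n\le5\mu$. By Lemma 6, each round after the first is spread with probability at least $1-C/N$.

**The equilibrium.** Consider a ripe round, and let $\tau\ge b_1+L$ be the least length in the top. At least $c_1N/2$ middle servers have length at most $b_1$. The mean length in the middle is therefore at most $\tau-c_1L/2=\tau-5\mu-2$. It is also at most $2Z$, and deleting the probe raises it by at most $1$.

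Condition on the rank of a dispatcher's probe. The expected cost $y$ of its tip satisfies $y\le\min\{\tau-1,3Z\}$. We sum the expected excess over $y$ of the costs of the unnamed servers. The middle contributes $0$, the top at least $\delta N-1$, and the victims at least $-3Zv\ge-3\delta N/4$.

The sum is positive, so the tip is strictly better than an unnamed server. Hence victims have $x_n\le\lambda$ in ripe rounds.

**The delay.** Let $\psi(b)=((4Z-b)^+)^2$, and define
$$\Psi=\frac1N\sum_{n\text{ victim}}\psi(Q_n),\qquad\chi=(1-z/Z)^+.$$
If $z\le Z$, every victim has $Q_n\le2Z$, and therefore
$$\psi(Q'_n)-\psi(Q_n)\ge-2(4Z-Q_n)(g_n-s_n+u_n)+\mathbf 1_{\{Q'_n\ne Q_n\}}.$$
In a ripe round, the conditional expectation of the right side is at least $c-8Z\,\mathbb Eu_n$. Indeed, if $x_n\le\mu/2$, the first term supplies the constant. If $\mu/2<x_n\le\lambda$, then $\mathbb P(g_n>s_n)\ge c$, and the indicator supplies it. In any other round with $z\le Z$, the conditional expectation is at least $-CZ$.

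Replacing the old victims by the new ones can only increase $\Psi'$. Thus, for $t\ge1$,
$$\mathbb E[\chi\,(\Psi'-\Psi)]\ge\frac vN\Big(c\,\mathbb E\chi-\frac{CZ}N\Big)-8Z\,\mathbb E\langle u\rangle .$$
Moreover, $\Psi'\le16Z^2v/N\le Z$, so $|\chi'-\chi|\,\Psi'\le|\xi|+\langle u\rangle$. Since $N\ge\varepsilon^{-2}$, we have $\mathbb E|\xi|\le C\varepsilon$.

The product $\chi\Psi$ is bounded, so its increments have time average zero. As before, the time average of $\mathbb E\langle u\rangle$ tends to $\varepsilon\mu$. Using $v/N\ge\delta/(8Z)$, we obtain
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\chi\le C\Big(\varepsilon Z^2+\frac ZN\Big)\le\frac12$$
for small $c_0$ and $\varepsilon$. Since $z\ge Z(1-\chi)$, it follows that $\bar z\ge Z/2$. This completes the proof of Theorem 3. ∎

## 6 Discussion

Accounting for the other dispatchers gives a guarantee that survives any additional information. With the histogram and two probes, the mean queue length is always within $O(\varepsilon^{-1/3})$ of optimal. The logarithmic guarantee of two choices does not survive, and no fixed number of probes restores it. Theorem 2 shows that a polynomial loss requires jobs to be sent to queues of unknown length. It also shows that cooperative dispatchers can avoid the loss by changing their one-round objective.

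Our lower bounds use designed signals and memoryless dispatchers. They do not contradict the simulations in [8], which concern specific policies and ordinary queue reports. We do not know whether similar losses arise from stale reports alone, or for dispatchers with perfect recall.

Other questions remain as well. What is the worst case when the histogram is unknown, or when $d$ grows with $1/\varepsilon$? Is the square in Theorem 2(b) necessary? Do the same exponents hold for heterogeneous servers?

## Appendix A. Quadratic Estimates

*Proof of Lemma 1.* Since $z'\ge(z+\xi)^+$, the process $z$ dominates the recursion $w'=(w+\xi)^+$ started at zero. The mean of $w$ increases to its stationary value. In stationarity, let $r=(w+\xi)^-$. Taking the first two moments of $w'-r=w+\xi$ gives Kingman's identities [13]:
$$\mathbb Er=\varepsilon\mu,\qquad\mathbb Ew=\frac{\mathbb E\xi^2-\mathbb Er^2}{2\varepsilon\mu}.$$
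We have $r\le\langle s\rangle$, and by Jensen's inequality $\langle s\rangle$ has an exponential moment bounded uniformly in $N$. Splitting at the level $C\log(1/\varepsilon)$ gives $\mathbb Er^2\le C\varepsilon\log(1/\varepsilon)$. ∎

*Proof of Lemma 2.* Let $y=Q-z$. Apply (2) with unit weights. Take $i_j$ to be the probe if its length is below $z$, and a fresh uniform server otherwise. Given the environment, $y_{i_j}$ has mean $-\langle|y|\rangle/2$, and $i_j$ equals any given server with probability at most $2/N$. Therefore
$$\mathbb E\langle g(y+g/2)\rangle\le-\tfrac\lambda2\,\mathbb E\langle|y|\rangle+C .$$
Taking positive parts does not increase the variance of a vector. Hence $\langle y'^2\rangle\le\langle(y+g-s+\mu)^2\rangle$, and
$$\mathbb E\langle y'^2-y^2\rangle\le-\lambda\,\mathbb E\langle|y|\rangle+C.\tag{13}$$

Next let $\sigma(b)=b|b|$. For $r\ge0$ we have
$$\sigma(b+r)-\sigma(b)\ge r(r+|b|)/6.$$
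Indeed, the left side is at least $r|b|$ if $|b|\ge2r$, and is always at least $r^2/2$.

Since $z'\le z+\Lambda$, we have $y'_n\ge y_n+g_n-w_n$, where $w_n=s_n+\Lambda$. Thus
$$\sigma(y'_n)-\sigma(y_n)\ge\tfrac16g_n(g_n+|y_n|)-2w_n(|y_n|+g_n)-w_n^2 .$$
Averaging gives
$$\mathbb E\langle\sigma(y')-\sigma(y)\rangle\ge\tfrac16\,\mathbb E\langle g^2+g|y|\rangle-C\,\mathbb E\langle|y|\rangle-C.\tag{14}$$
For a small constant $\eta\in(0,1)$, the function $\langle y^2-\eta\,\sigma(y)\rangle$ is nonnegative and starts at zero. By (13) and (14), its drift is at most $C-c\,\mathbb E\langle g^2+(1+g)|y|\rangle$. Summing over rounds proves the lemma. ∎

## Appendix B. The One-Round Change of the Potential

We prove Lemma 4. Let $\omega_n=\Lambda+\langle s\rangle+s_n$. Choose $\theta_0$ small enough that $\mathbb E[\omega_n^3e^{2\theta_0\omega_n}]\le C$ uniformly in $N$.

Define $h_0$ by $h_0'=\varphi'\circ I$ and $\langle h_0(q)\rangle=0$, and let
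$$G(y)=\int_{b_0}^y\varphi''(I(b))\,db,\qquad h=h_0+C_1G,\qquad C_1=\Lambda e^{\theta_0\Lambda}\,\mathbb Ee^{\theta_0s_1}.$$
Both $h_0$ and $G$ are concave and increasing. Property (i) follows from (4).

**Property (ii).** For $y<b_0$ we have $F>\frac12$ on $[y,b_0)$, so
$$G^-(y)\le2\int_y^{b_0}\varphi''(I)F\,db\le2\varphi'(I(y)).\tag{15}$$
Also $\langle G^+(q)\rangle=\int_{b_0}^\infty\varphi''(I)F\,db\le\varphi'(I(b_0))$. With (5), this gives
$$\langle|G(q)|\rangle\le4\langle\varphi'(k)\rangle.\tag{16}$$
The minimum of two probes exceeds $b$ with probability $F(b)^2$. Hence
$$\mathbb Eh_0(\min\{q_i,q_{i'}\})=-\int\varphi'(I)F(1-F)\,db=-\Big\langle\int_q^\infty\varphi'(I)F\,db\Big\rangle=1-\langle\varphi(k)\rangle .$$
Together with (16) and the monotonicity of $G$, this proves (ii).

**Property (iii).** Let $w_n=s_n-\langle s\rangle+\langle g\rangle$, so that $|w_n|\le\omega_n$, and put $\tilde q=q+g-w$. Then $V(\tilde q)=V(q+g-s)$ and $\langle\tilde q\rangle=\langle q\rangle$.

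Let $\Delta(b)=\langle(\tilde q-b)^+\rangle-I(b)$. We have $\Delta\le\Lambda+\langle s\rangle$, so Taylor's formula and (4) give
$$V(\tilde q)-V(q)\le\int\varphi'(I)\Delta\,db+\tfrac12e^{\theta_0(\Lambda+\langle s\rangle)}\int\varphi''(I)\Delta^2\,db.\tag{17}$$

Put $\Gamma(y,b)=\mathbf 1_{\{b<y\}}-\mathbf 1_{\{b<b_0\}}$. Because $q$ and $\tilde q$ have the same mean,
$$\Delta(b)=\Big\langle\int_q^{\tilde q}\Gamma(y,b)\,dy\Big\rangle .$$
Moreover,
$$\int\Gamma(y,b)\,\varphi'(I(b))\,db=h_0(y)-h_0(b_0),\qquad\int|\Gamma(y,b)|\,\varphi''(I(b))\,db=|G(y)|.$$

Split the path from $q_n$ to $\tilde q_n$ at $q_n+g_n$ into two legs. Every $y$ on the second leg satisfies $y\ge q_n-\omega_n$ and $|y-q_n|\le g_n+\omega_n$. By (4), for such $y$,
$$\max\big\{|h_0(y)-h_0(q_n)|,\ |G(y)-G(q_n)|\big\}\le e^{\theta_0\omega_n}(g_n+\omega_n)\,\varphi'(k_n).\tag{18}$$

The first integral in (17) equals $\langle\int_q^{\tilde q}h_0\rangle$. By (18), it is at most
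$$\Big\langle\int_q^{q+g}h_0\Big\rangle-\langle w\,h_0(q)\rangle+\big\langle\omega e^{\theta_0\omega}(g+\omega)\varphi'(k)\big\rangle .$$
The middle term has expectation zero, because all $w_n$ have the same mean and $\langle h_0(q)\rangle=0$. The last term has expectation at most $C\langle(1+g)\varphi'(k)\rangle$.

For the second integral in (17), let $\Delta_{1,n}(b)\le g_n$ and $\Delta_{2,n}(b)\le\omega_n$ be the unsigned integrals of $|\Gamma(\cdot,b)|$ over the two legs. Then
$$\tfrac12\Delta^2\le\langle\Delta_1\rangle^2+\langle\Delta_2\rangle^2\le\Lambda\langle\Delta_1\rangle+\langle\omega\Delta_2\rangle .$$
Integrating against $\varphi''(I)$ and using (18), we get
$$\tfrac12\int\varphi''(I)\Delta^2\,db\le\Lambda\Big\langle\int_q^{q+g}|G|\Big\rangle+\Big\langle\omega^2\big(|G(q)|+e^{\theta_0\omega}(g+\omega)\varphi'(k)\big)\Big\rangle .$$
By (16) and the choices of $\theta_0$ and $C_1$, the second term of (17) has expectation at most
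$$C_1\Big\langle\int_q^{q+g}|G|\Big\rangle+C\langle(1+g)\varphi'(k)\rangle .$$
Finally, (15) gives $|G(y)|\le G(y)+4\varphi'(k_n)$ for $y\ge q_n$. Adding the bounds on the two terms of (17) proves (iii). ∎
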